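# Recoding intersections in perturbed utility Markovian traffic models: range and rates

Claude

*Autonomous unpublished manuscript*

## Short summary

The perturbed utility Markovian choice model (PUMCM) places a convex surplus function at every node, so its predictions can depend on how an intersection is coded as nodes and links. This paper asks how far they can move. An intersection is replaced by an arbitrary finite acyclic subnetwork with fixed link utilities, whose nodes use a given surplus function at a given scale. We attach two sensitivity indices to the surplus and show that the logit models arising as limits are exactly those whose inverse scale lies between them. If the surplus has corner solutions, the upper index is infinite, and the limits are exactly the choice models at least as sensitive as the logit at the lower index. Sparsemax with scale $\mu$ can thus imitate deterministic choice and every logit with scale up to $\mu/2$, but no logit with a larger scale. Nested logit with scales bounded away from zero has only analytic limits. For binary $\alpha$-entmax with $1<\alpha\le2$, a fixed number of exits and bounded utilities, the worst-case imitation error with $k$ successive decisions is of order $k^{1-\alpha}$ up to logarithmic factors. Under strict stage negativity and strictly monotone supply, the imitation extends to equilibria.

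**Keywords:** corner solutions; Markovian traffic equilibrium; network representation; perturbed utility; recursive logit.

## 1 Introduction

Markovian traffic models describe a trip as a sequence of link choices (Akamatsu, 1997; Baillon & Cominetti, 2008; Fosgerau, Frejinger, & Karlstrom, 2013). Yao & Zhang (2026) allow a general convex surplus function at each node. Their PUMCM, and the associated equilibrium (PUME), cover sparsemax and $\alpha$-entmax (Martins & Astudillo, 2016; Peters et al., 2019), which give unattractive links zero probability. The nodes, however, are drawn by the analyst. One intersection may be coded as a single node or as a subnetwork of lanes, ramps and connectors. Under recursive logit with a common scale, any such acyclic subnetwork is again a logit, up to alternative-specific constants. What remains of a general surplus function when the coding is free?

Earlier work leaves three parts of this question open. First, approximation theorems for choice models and log-sum-exp networks let scales shrink or weights grow (McFadden & Train, 2000; Fosgerau, McFadden, & Bierlaire, 2013; Calafiore et al., 2020; Xiao & Jia, 2026). They do not describe what one surplus at one scale can generate. Second, repeated composition is known to single out log-sum-exp. It does so axiomatically for dynamic risk measures (Kupper & Schachermayer, 2009). In the work closest to our constructions, Chatterjee (2021) shows that a smooth, symmetric, monotone and translation-equivariant rule iterated on a lattice has a deterministic KPZ scaling limit, which is a continuous logsum. That result concerns one layout, whereas we need the limits over all layouts. Third, invariance to link splitting is built into the static perturbed utility model of Fosgerau et al. (2022), but we know of no analysis of how coding affects a PUME.

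This paper compares a surplus with the pivot-point logit (Kumar, 1980) that has the same choice probabilities. The comparison yields two indices, which are analogues of the risk aversion bounds of Pratt (1964) and of the convexity and concavity exponents of a Banach lattice (Lindenstrauss & Tzafriri, 1979). It leads to three contributions.

1. *Range of a surplus function.* For any family of surplus functions we find all logit models that recoding can approach. For families with corner solutions we find all limits, and a single number determines them. No second derivatives are assumed.
2. *Depth of emulation.* For binary surplus functions with symmetric log-concave shocks, we determine within a universal factor how well $k$ decisions can imitate deterministic choice. For entmax and probit, the same rate governs the whole range on bounded sets, up to logarithmic factors.
3. *Equilibria and data.* Under strict stage negativity and strictly monotone supply, a surplus with corner solutions can approximate the equilibrium of any sufficiently sensitive model. We also give a coding-free test for finite choice data.

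## 2 Methodology

### Junctions and sensitivity indices

Let $\Delta_m$ be the probability simplex in $\mathbb R^m$. We use the surplus conditions of Yao & Zhang (2026), with deterministic link transitions. All proofs are in the appendix.

**Assumption 1** (Surplus family). $\mathcal H$ is a nonempty set of functions $H:\mathbb R^m\to\mathbb R$, where the degree $m\ge2$ may vary. Each $H$ is convex and $C^1$, has $\nabla H(Q)\in\Delta_m$, and satisfies $H(Q+t\mathbf 1)=H(Q)+t$. None has the trivial form $Q_a+\text{const}$.

We say that $H$ *has corner solutions* if some choice probability $\partial_aH$ vanishes somewhere but not everywhere.

**Definition 2** (Junction). A *junction* is a finite acyclic directed graph, with parallel links allowed, that has one entry and $n$ exits. Every link $a$ has a fixed utility $b_a\in\mathbb R$. A node other than an exit is either a *choice node*, with $m$ outgoing links and a surplus $H_s\in\mathcal H$ of degree $m$, or a *connector*, with one outgoing link and $H_s$ the identity. Given exit values $Q\in\mathbb R^n$, set

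$$V_{\text{exit }i}=Q_i,\qquad V_s=H_s\big((b_a+V_{\mathrm{head}(a)})_{a\text{ leaving }s}\big).$$

The *junction surplus* is $Q\mapsto V_{\rm entry}$. The *depth* is the largest number of choice nodes on a path. The *range* $\mathcal C_n(\mathcal H)$ is the set of pointwise limits of junction surpluses.

The gradient of a junction surplus is the vector of exit probabilities. Convergence is automatically locally uniform. When the limit is differentiable, the exit probabilities also converge locally uniformly.

For $p\in\Delta_m$ and $0<\kappa<\infty$, the pivot-point logsum with inverse scale $\kappa$ is

$$L_\kappa(p;v)=\kappa^{-1}\log\sum_a p_ae^{\kappa v_a}. \tag{1}$$

It is continuous and nondecreasing in $\kappa$, with limits $L_0(p;v)=p^\top v$ and $L_\infty(p;v)=\max_{a:p_a>0}v_a$.

**Definition 3** (Sensitivity indices). The *lower index* $\kappa_-(H)$ is the supremum of the $\kappa\in[0,\infty)$ for which

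$$H(Q+v)\ \ge\ H(Q)+L_\kappa(\nabla H(Q);v)\qquad\forall\,Q,v. \tag{2}$$

The *upper index* $\kappa_+(H)$ is the infimum of the $\kappa\in[0,\infty)$ for which

$$H(Q+v)\ \le\ H(Q)+L_\kappa(\nabla H(Q);v)\qquad\forall\,Q,v, \tag{3}$$

with $\inf\emptyset=\infty$. For the family, $\kappa_-=\inf_{H\in\mathcal H}\kappa_-(H)$ and $\kappa_+=\sup_{H\in\mathcal H}\kappa_+(H)$.

**Lemma 4** (Properties of the indices). *Under Assumption 1, the following hold for each $H\in\mathcal H$.*

(a) *Order. $\kappa_-(H)$ is finite and at most $\kappa_+(H)$.*

(b) *Hessian test. Let $p=\nabla H$ be locally Lipschitz and $\kappa>0$. Then (2) holds if and only if $\nabla^2H\succeq\kappa(\operatorname{diag}p-pp^\top)$ almost everywhere. The reverse matrix inequality characterizes (3).*

(c) *Corner solutions. If $H$ has corner solutions, then $\kappa_+(H)=\infty$.*

### The range of a surplus family

Let $\mathcal M_n(\kappa)$ be the set of functions $G:\mathbb R^n\to\mathbb R$ such that, for every $Q$, some $p\in\Delta_n$ satisfies

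$$G(Q+v)\ \ge\ G(Q)+L_\kappa(p;v)\qquad\forall\,v. \tag{4}$$

These are the models *at least as sensitive as a logit with inverse scale $\kappa$*. Each is the upper envelope of its supporting logsums, so it is convex, monotone and translation equivariant. It need not be differentiable: $\max_iQ_i$ belongs to every $\mathcal M_n(\kappa)$.

**Theorem 5** (Range). *Suppose Assumption 1 holds and $n\ge2$. Then:*

(i) *Invariance. Every junction surplus satisfies (2) with $\kappa_-$, and (3) with $\kappa_+$ if the latter is finite. Moreover, $\mathcal C_n(\mathcal H)\subseteq\mathcal M_n(\kappa_-)$.*

(ii) *Attainable logits. For $\kappa\in[0,\infty]$ and any $p\in\Delta_n$ that is not a vertex,*

$$L_\kappa(p;\cdot)\in\mathcal C_n(\mathcal H)\iff\kappa_-\le\kappa\le\kappa_+.$$

(iii) *Universality. $\mathcal C_n(\mathcal H)=\mathcal M_n(\kappa_-)$ if and only if $\kappa_+=\infty$. In particular, equality holds whenever some member of $\mathcal H$ has corner solutions.*

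Two families with corner solutions therefore have the same range exactly when their lower indices agree. Their smoothness, substitution patterns and cutoffs leave no other trace in the range.

The link utilities in Definition 2 are not the source of this freedom. Topology alone usually suffices.

**Proposition 6** (Zero-utility coding). *Suppose Assumption 1 holds and $H(0)\ne0$ for some $H\in\mathcal H$. For every $G\in\mathcal C_n(\mathcal H)$ there are junctions with all link utilities zero whose surpluses satisfy $G_j-G_j(0)\to G-G(0)$.*

The additive constant does not affect exit probabilities. Inside a larger network, one fixed utility at the entry restores it.

The picture differs when the upper index is finite. The next result covers nested recursive logit and network GEV junctions (Daly & Bierlaire, 2006; Mai et al., 2015) with scales bounded away from zero.

**Proposition 7** (Rigidity of nested logit). *Let $0<K<\infty$, and let every member of $\mathcal H$ have the form $\mathrm{const}+L_\kappa(p;\cdot)$ with $\kappa\le K$. Then every $G\in\mathcal C_n(\mathcal H)$ extends holomorphically to $\{Q\in\mathbb C^n:\max_i|\operatorname{Im}Q_i|<\pi/(2K)\}$. Consequently, for any $0<\kappa_-<\kappa_+<\infty$, there are two families with these indices and different ranges.*

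### Depth of emulation

We next ask how many successive decisions are needed to approach the range.

**Assumption 8** (Log-concave binary surplus). $\mathcal H=\{H\}$, where

$$H(Q_1,Q_2)=Q_2+\int_{-\infty}^{Q_1-Q_2}F(t)\,dt+\text{const}$$

and $F$ is the distribution function of an even log-concave density $f$.

Equivalently, $I(p)=f(F^{-1}(p))$ is positive, concave and symmetric on $(0,1)$ (Bobkov, 1996). We extend $I$ continuously to $[0,1]$. For $k\ge2$, put

$$\sigma_k=\frac1{k\,I(1/k)}. \tag{5}$$

This is the reciprocal hazard rate at the upper $1/k$ quantile, a familiar scale in extreme value theory. By Lemma 4(b), $\kappa_-$ and $\kappa_+$ are the infimum and supremum of $I(p)/(p(1-p))$. Since $I(p)/p$ is nonincreasing, $\sigma_k\to0$ exactly when $\kappa_+=\infty$.

Fix $n\ge2$ and $R>0$. Let $\varepsilon_k(G)$ be the infimum of $\max_{[-R,R]^n}|G'-G|$ over surpluses $G'$ of junctions with depth at most $k$.

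**Theorem 9** (Depth of emulation). *Suppose Assumption 8 holds. Then:*

(i) *Deterministic choice. For $k\ge2$ with $\sigma_k\le3R$,*

$$\sigma_k/24\ \le\ \varepsilon_k\big(\max\{Q_1,Q_2\}\big)\ \le\ 2\sigma_k.$$

(ii) *The whole range. Suppose also that $\sigma_k\to0$ and that $I(p)/(p(1-p))$ is smallest at $p=1/2$. Then, for all large $k$,*

$$\sigma_k/24\ \le\ \sup_{G\in\mathcal M_n(\kappa_-)}\varepsilon_k(G)\ \le\ C\sigma_k\log^2(1/\sigma_k),$$

*where $C$ depends only on $n$, $R$ and $\kappa_-$. With these fixed, the upper bound is achieved with a number of nodes polynomial in $k$.*

Under the conditions of (ii), the center of the shock distribution thus fixes which models can be imitated, and its tail fixes how fast.

### Emulation of equilibria

Consider finitely many demand segments on networks that may contain cycles. In each segment, link $a$ has utility $u_a(c)=-c_{\ell(a)}$, the origins have loads $q\ge0$, and the destination has value zero. The other values solve

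$$V(s)=G_s\big((u_a(c)+V(\mathrm{head}(a)))_{a\text{ leaving }s}\big). \tag{6}$$

Let $\Phi(c)$ be the sum of $q^\top V$ over segments. For a supply function $z$ on a closed convex set $\Omega$, call $c^*\in\Omega$ an *equilibrium* if

$$\langle z(c^*),c-c^*\rangle+\Phi(c)-\Phi(c^*)\ge0\qquad\forall\,c\in\Omega. \tag{7}$$

When $\Phi$ is convex and differentiable, demand is $x=-\nabla\Phi$ and (7) is the PUME condition. When every $G_s$ is the maximum, it is the cost-space form of Wardrop equilibrium.

**Assumption 10** (Target model).

(i) *Sensitivity.* Each $G_s$ belongs to $\mathcal M_m(\kappa_-)$, where $m$ is the out-degree of $s$.

(ii) *Well-posedness.* For some $c^0$, strict stage negativity $G_s((u_a(c^0))_a)<0$ holds at every node, $\Omega\subseteq O:=\{c:c>c^0\}$, and (6) has a solution for each $c\in O$.

(iii) *Supply.* $z$ is continuous and strictly monotone, and an equilibrium $c^*$ exists.

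The solution of (6) is then unique, as shown in the appendix. A *recoding* replaces each node by a junction whose exits feed the original outgoing links. It may also add fixed constants to the utilities of those links.

**Theorem 11** (Emulation of equilibria). *Suppose Assumptions 1 and 10 hold and $\kappa_+=\infty$. There is a sequence of recodings, with all choice nodes drawn from $\mathcal H$, that has the following properties.*

(i) *Well-posedness. Each is a PUMCM satisfying reachability and strict stage negativity for every $c\in O$.*

(ii) *Demand. $\Phi_j\to\Phi$ locally uniformly on $O$. If $\Phi$ is differentiable, then $x_j\to x$ locally uniformly.*

(iii) *Equilibrium. Each has a unique equilibrium $c_j^*$, and $c_j^*\to c^*$.*

## 3 Results and discussion

### Standard surplus functions

For $1<\alpha\le2$, normalize $\alpha$-entmax as

$$H(Q)=\max_{p\in\Delta_m}\Big\{p^\top Q-\frac{\mu}{\alpha(\alpha-1)}\sum_ap_a^\alpha\Big\},$$

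so that $\alpha=2$ is sparsemax. For binary probit, let $\nu$ be the standard deviation of the shock difference.

**Proposition 12** (Standard indices). *The indices are as in Table 1, for every degree $m\ge2$ in the case of logit and entmax. Binary entmax and binary probit satisfy all hypotheses of Theorem 9(ii).*

Table 1: Sensitivity indices, and depth rates of the binary versions.

| Surplus | $\kappa_-$ | $\kappa_+$ | Order of $\sigma_k$ |
|---|---|---|---|
| Logit, scale $\mu$ | $1/\mu$ | $1/\mu$ | $\mu$ |
| Binary probit | $\sqrt{8/\pi}/\nu$ | $\infty$ | $\nu/\sqrt{\log k}$ |
| $\alpha$-entmax | $2^{\alpha-1}/\mu$ | $\infty$ | $\mu k^{1-\alpha}$ |
| Sparsemax | $2/\mu$ | $\infty$ | $\mu/k$ |

Three consequences follow. First, $\alpha$-entmax with scale $\mu$ has the same range as sparsemax with scale $2^{2-\alpha}\mu$. Second, binary probit, which has full support, has the same range as sparsemax with scale $\nu\sqrt{\pi/2}$. Third, under Assumption 10, sparsemax at one fixed scale $\mu$ can approximate both the Wardrop equilibrium and the recursive logit equilibrium at any scale up to $\mu/2$.

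The three-action example of Yao & Zhang (2026) shows what this means for zero flows. Take $Q=(0,-\Delta,-2\Delta)$ with $\Delta\in[0,2]$, and sparsemax with $\mu=1$. A single node drops the third action at $\Delta=1/3$. Coding each link as $r$ parallel lanes divides the perturbation by $r$, so the action is dropped at $\Delta=1/(3r)$. A junction close enough to the logit with scale $1/2$ gives it positive probability on all of $[0,2]$. Which links are unused is therefore a joint property of the surplus and the coding.

### What choice data can test

The invariant $\kappa_-$ gives a test that does not require knowing the coding. Its inequalities have the form of the homothetic revealed preference test of Varian (1983) and the multiplicative cyclical monotonicity of Pal & Wong (2016). The new point is that a finite junction achieves an exact fit.

**Corollary 13** (Finite data). *Suppose Assumption 1 holds, $\kappa=\kappa_->0$ and $\kappa_+=\infty$. Given finitely many observations $(Q^i,p^i)\in\mathbb R^n\times\Delta_n$, put $w_{ij}=L_\kappa(p^i;Q^j-Q^i)$.*

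(i) *If a junction has exit probabilities $p^i$ at every $Q^i$, then $w$ has nonpositive sum around every cycle of observations.*

(ii) *If all $p^i$ are strictly positive and $w$ has negative sum around every simple cycle of length at least two, then some junction reproduces the observations exactly.*

For example, suppose a toll $t>0$ changes the share of an exit from $p$ to $p'$. The two-cycle inequality becomes

$$p'(1-p)\le e^{-\kappa t}p(1-p').$$

Under every coding, the toll divides the odds of that exit by at least $e^{\kappa t}$.

## 4 Conclusions

When a surplus function has corner solutions, the limits reachable by recoding an intersection depend on it only through its lower sensitivity index. For binary entmax and probit, the tail of the choice map determines the required depth up to logarithmic factors. The coding convention is thus part of the behavioral specification of a sparse PUMCM and should be kept the same in estimation and prediction.

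The junctions constructed here can be much larger than real intersections, so the results describe what the model permits and not the typical size of the effect. We have not determined the full range when $\kappa_-<\kappa_+<\infty$, or whether the logarithmic factor in Theorem 9(ii) is needed.

## Appendix: Proofs

Products, logarithms and exponentials of vectors are componentwise. Monotone translation-equivariant functions are nonexpansive in the maximum norm. Hence pointwise convergence is locally uniform, and approximation errors add under composition. The ranges are therefore closed under limits, substitution and addition of constants.

We also use the following fact (Rockafellar, 1970, Theorems 10.8 and 25.7). If finite convex functions converge pointwise to a finite limit on an open convex set, they converge locally uniformly. If they and the limit are differentiable, so do their gradients.

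Write $\Lambda_\kappa=L_\kappa((\tfrac12,\tfrac12);\cdot)$. For all $\kappa\in[0,\infty]$,

$$L_\kappa\big(p;(L_\kappa(p^a;v))_a\big)=L_\kappa\Big(\sum_ap_ap^a;v\Big). \tag{8}$$

### Proof of Lemma 4

For $\kappa>0$, define $g(y)=\exp(\kappa H(\kappa^{-1}\log y))$ on the open positive orthant. It is homogeneous of degree one, and $\partial_ag(y)=g(y)p_a/y_a$ with $p=\nabla H(\kappa^{-1}\log y)$. With $y'=ye^{\kappa v}$, inequality (2) reads

$$g(y')\ge\nabla g(y)^\top y'=g(y)+\nabla g(y)^\top(y'-y).$$

So (2) holds exactly when $g$ is convex, and (3) exactly when $g$ is concave.

(a) Since $H$ is nontrivial and $\nabla H$ is continuous, some $p=\nabla H(Q)$ is not a vertex. For $v$ nonconstant on its support, $L_\kappa(p;v)$ is strictly increasing in $\kappa$, which gives $\kappa_-(H)\le\kappa_+(H)$. If (2) held for all $\kappa$, then $H(Q+te_a)\ge H(Q)+t$ for all $t>0$ and all $a$ in the support. This would force $p_a=1$ for two different actions.

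(b) Almost everywhere,

$$y_ay_b\,\partial_{ab}g=(g/\kappa)\big[\partial_{ab}H-\kappa(\delta_{ab}p_a-p_ap_b)\big].$$

A function with locally Lipschitz gradient is convex exactly when its Hessian is positive semidefinite almost everywhere. Apply this to $g$ and $-g$.

(c) Suppose (3) holds for a finite $\kappa$ and $\partial_aH(Q)=0$. The right side of (3) does not involve $v_a$. For every $Q'$, the convex function $t\mapsto H(Q'+te_a)$ is then bounded above on $\mathbb R$, hence constant. Thus $\partial_aH\equiv0$. ∎

### Two lemmas for the range theorem

For a surplus $H$, a point $Q^\circ$, a direction $d$ and $\kappa>0$, define for small $|t|$

$$\psi_\kappa(t)=H\big(Q^\circ+\kappa^{-1}\log(\mathbf 1+td)\big)-H(Q^\circ).$$

The first lemma turns a failure of (2) or (3) into a local sign condition on $\psi_\kappa$. The second turns that local condition into a global bound for a limit of junctions.

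**Lemma 14** (Test point). *If $H$ violates (2) at $\kappa>0$, there are $Q^\circ$ and $d$, with all $d_a\ne0$, such that $\psi_\kappa\le0$ near zero. If $H$ violates (3), the same holds with $\psi_\kappa\ge0$.*

*Proof.* If (2) fails, $g$ is not convex. So along some segment $y(t)=y^0+tw$, $t\in[0,1]$, the function $\varphi(t)=g(y(t))$ rises above its chord. For every $\lambda$ in an open interval around the chord's slope, $\varphi(t)-\lambda t$ has an interior maximizer $t_\lambda$. Put

$$y^*=y(t_\lambda),\quad Q^\circ=\kappa^{-1}\log y^*,\quad r=w/y^*,\quad\bar r=\nabla H(Q^\circ)^\top r,\quad d=r-\bar r\mathbf 1.$$

Then $\lambda=\varphi'(t_\lambda)=g(y^*)\bar r$, and for small $|s|$,

$$g\big(y^*(\mathbf 1+sr)\big)\le g(y^*)(1+s\bar r). \tag{9}$$

Divide by $1+s\bar r$ and use homogeneity. With $t=s/(1+s\bar r)$, this gives $\psi_\kappa(t)\le0$.

If $d_a=0$, then $1+s\bar r=y_a(t_\lambda+s)/y_a^*$. By (9), $\varphi/y_a$ has a local maximum at $t_\lambda$, and $\lambda$ is $w_a$ times that maximum value. A function on an interval has only countably many local maximum values, since each is its maximum on an interval with rational endpoints. So all but countably many $\lambda$ give $d_a\ne0$ for every $a$.

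If (3) fails, use minimizers in place of maximizers. ∎

The next construction is a random walk on exit shares. It is related to the lattice limit of Chatterjee (2021), and we analyze it by comparison, as is usual for monotone schemes (Barles & Souganidis, 1991).

**Lemma 15** (Ladder). *Suppose $\partial_aH(Q^\circ)>0$ and $d_a\ne0$ for some $a=a^*$. There is $G\in\mathcal C_2(\{H\})$ with $G(0)=0$ such that, for every $\kappa>0$,*

- *if $\psi_\kappa\le0$ near zero, then $G\le\Lambda_\kappa$ on $\mathbb R^2$;*
- *if $\psi_\kappa\ge0$ near zero, then $G\ge\Lambda_\kappa$ on $\mathbb R^2$.*

*Proof.* For $0<\delta<1$, put $\theta=\partial_{a^*}H(Q^\circ)/2$ and $r=\lceil1/(\delta|d_{a^*}|)\rceil$. Choose $J$ with $(1-\theta^r)^{\lfloor J/r\rfloor}\le\delta^2$. Build a junction on nodes $(j,\xi)$, starting from the entry $(0,\frac12)$.

- If $\xi\le0$ or $\xi\ge1$, the node is *absorbed*. It connects with utility zero to exit 1 or exit 2, respectively.
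- If $0<\xi<1$ and $j=J$, the node is *timed out*. It connects to exit 1 with utility $-1/\delta$.
- Otherwise it is a choice node. Its link $a$ leads to $(j+1,\xi+\delta d_a)$ and has utility $Q_a^\circ-H(Q^\circ)$.

Call its surplus $G_\delta$. The construction does not depend on $\kappa$.

Fix $Q\in\mathbb R^2$ and $\kappa>0$; the constants $C$ below may depend on both, but not on $\delta$. On a neighborhood of $[0,1]$, define

$$Y(\xi)=(1-\xi)e^{\kappa Q_1}+\xi e^{\kappa Q_2},\qquad W=\kappa^{-1}\log Y. \tag{10}$$

Let $E(j,\xi)=V_{(j,\xi)}-W(\xi)$, so that $E(0,\frac12)=G_\delta(Q)-\Lambda_\kappa(Q)$. For small $\delta$, absorbed nodes have $|E|\le C\delta$, and timed-out nodes have $-1/\delta-C\le E\le0$.

At a choice node, put $t_\xi=\delta Y'(\xi)/Y(\xi)$, which is $O(\delta)$ uniformly in $\xi$. Since $Y$ is affine,

$$W(\xi+\delta d_a)=W(\xi)+\kappa^{-1}\log(1+t_\xi d_a).$$

Write $Q^\xi=Q^\circ+\kappa^{-1}\log(\mathbf 1+t_\xi d)$, and let $E'$ be the vector of errors at the successors. Then $E(j,\xi)=H(Q^\xi+E')-H(Q^\circ)$. Convexity and monotonicity give

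$$\psi_\kappa(t_\xi)+\nabla H(Q^\xi)^\top E'\ \le\ E(j,\xi)\ \le\ \psi_\kappa(t_\xi)+\max_aE'_a. \tag{11}$$

If all $\psi_\kappa(t_\xi)\le0$, backward induction gives $E(0,\frac12)\le C\delta$.

If all $\psi_\kappa(t_\xi)\ge0$, then $E(0,\frac12)$ is at least the expected terminal error of the walk with transition probabilities $\nabla H(Q^\xi)$. For small $\delta$, this walk picks $a^*$ with probability at least $\theta$ at every step, and $r$ consecutive picks force absorption. It therefore times out with probability at most $\delta^2$. Hence $E(0,\frac12)\ge-C\delta-\delta^2(1/\delta+C)$.

At $Q=0$ every $t_\xi$ is zero, so both bounds apply and $G_\delta(0)\to0$. By equicontinuity, $G_\delta$ converges along some sequence $\delta\to0$. The limit has all the stated properties. ∎

### Proof of Theorem 5

*Step 1: part (i).* Every member of $\mathcal H$ satisfies (2) at $\kappa_-$, and (3) at $\kappa_+$ if it is finite. By monotonicity, (8) and the chain rule, these inequalities pass from the successors of a node to the node itself. So they hold for all junctions.

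If junction surpluses $G_j$ converge to $G$, let $p'$ be a limit point of $\nabla G_j(Q)$. Then

$$L_{\kappa_-}(p';v)\ \le\ G(Q+v)-G(Q)\ \le\ L_{\kappa_+}(p';v)\qquad\forall\,v, \tag{12}$$

where the second inequality is asserted only for $\kappa_+<\infty$. This proves (i).

*Step 2: necessity in (ii).* Apply (12) to $G=L_\kappa(p;\cdot)$ at $Q=0$. For finite $\kappa$,

$$L_\kappa(p;v)=p^\top v+\tfrac\kappa2\operatorname{Var}_p(v)+O(\|v\|^3).$$

The first-order terms give $p'=p$, and the second-order terms give $\kappa_-\le\kappa\le\kappa_+$. If $\kappa=\infty$ and $\kappa_+<\infty$, taking $v=te_a$ with $t\downarrow0$ gives $p'_a=1$ for every $a$ in the support of $p$, which is impossible.

*Step 3: the endpoints.* For $\kappa>\kappa_-$, some member of $\mathcal H$ violates (2). Lemmas 14 and 15 give $G\in\mathcal C_2(\mathcal H)$ with $G(0)=0$ and $G\le\Lambda_\kappa$. Comparing first-order terms in (12) at zero gives $p'=(\frac12,\frac12)$. Thus $\Lambda_{\kappa_-}\le G\le\Lambda_\kappa$. Letting $\kappa\downarrow\kappa_-$ shows $\Lambda_{\kappa_-}\in\mathcal C_2(\mathcal H)$.

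If $\kappa_+=0$, the endpoints coincide. Otherwise, for $0<\kappa<\kappa_+$, the same lemmas give $G\in\mathcal C_2(\mathcal H)$ with $G(0)=0$ and $G\ge\Lambda_\kappa$. Also $G\le\Lambda_{\kappa_+}$. For finite $\kappa_+$ this follows from (12) as before, and for $\kappa_+=\infty$ from monotonicity and equivariance. Letting $\kappa\uparrow\kappa_+$ shows $\Lambda_{\kappa_+}\in\mathcal C_2(\mathcal H)$.

*Step 4: general weights.* If $\Lambda_\kappa\in\mathcal C_2(\mathcal H)$, nesting it and using (8) gives $L_\kappa(p;\cdot)\in\mathcal C_n(\mathcal H)$ for every dyadic $p$. For finite $\kappa$, continuity extends this to all $p$. For $\kappa=\infty$, only the support of $p$ matters.

*Step 5: part (iii).* Let $\kappa_+=\infty$ and $G\in\mathcal M_n(\kappa_-)$. Choose a dense sequence $Q^i$, with vectors $p^i$ as in (4). By Steps 3 and 4,

$$G_N(Q)=\max_{i\le N}\big\{G(Q^i)+L_{\kappa_-}(p^i;Q-Q^i)\big\}$$

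belongs to $\mathcal C_n(\mathcal H)$. It agrees with $G$ at $Q^1,\dots,Q^N$, and both functions are nonexpansive, so $G_N\to G$. Conversely, if $\mathcal C_n(\mathcal H)=\mathcal M_n(\kappa_-)$, the range contains the maximum, and Step 2 gives $\kappa_+=\infty$. The last claim of (iii) follows from Lemma 4(c).

*Step 6: intermediate values in (ii).* Let $\kappa_-<\kappa<\kappa_+$. If $\kappa_+=\infty$, Step 5 applies, because $L_\kappa(p;\cdot)$ satisfies (2) at $\kappa$ with equality. Otherwise the smooth surplus

$$\widehat H(Q)=\Lambda_{\kappa_-}\big(\Lambda_{\kappa_+}(Q_1,Q_2),\Lambda_{\kappa_+}(Q_3,Q_4)\big)$$

belongs to $\mathcal C_4(\mathcal H)$. Choose $r,s>0$ with $r^2+s^2=1$ and $\kappa_-s^2+\kappa_+r^2=\kappa$. For $\widehat H$ with $Q^\circ=0$ and $d=(s+r,\,s-r,\,-s+r,\,-s-r)$, Taylor expansion gives, for every $\kappa'>0$,

$$\psi_{\kappa'}(t)=\frac{\kappa-\kappa'}{2\kappa'^2}\,t^2+O(t^3).$$

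The function $G$ of Lemma 15 thus lies below $\Lambda_{\kappa'}$ for $\kappa'>\kappa$ and above it for $0<\kappa'<\kappa$. Hence $\Lambda_\kappa=G\in\mathcal C_2(\{\widehat H\})\subseteq\mathcal C_2(\mathcal H)$, and Step 4 finishes the proof. ∎

### Proof of Proposition 6

Let $Z$ be the set of $\gamma$ such that $Q\mapsto Q+\gamma$ is the surplus of a zero-utility junction with one exit. Then $0\in Z$, $Z+Z\subseteq Z$ and $H(Z^m)\subseteq Z$. So $\Gamma=Z-Z$ is a subgroup of $\mathbb R$ containing $H(0)\ne0$. Finitely many elements of $\Gamma$ can be moved into $Z$ by adding one common element of $Z$. By equivariance, $H(\Gamma^m)\subseteq\Gamma$.

We claim that $\Gamma$ is dense. Otherwise $\Gamma=\eta\mathbb Z$ for some $\eta>0$. Between consecutive multiples of $\eta$, the function $t\mapsto H(te_a)$ then increases by $0$ or $\eta$. Its derivative is continuous and lies in $[0,1]$, so it is identically $0$ or identically $1$. Since $\nabla H(0)\in\Delta_m$, some $a$ has $H(te_a)=H(0)+t$ for all $t$. Convexity gives

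$$H(0)+t\ge H(Q)+\nabla H(Q)^\top(te_a-Q).$$

Letting $t\to-\infty$ yields $\partial_aH(Q)=1$ for every $Q$, contradicting nontriviality.

Every junction can therefore be approximated by one with link utilities in $\Gamma$. For such a junction, we show by backward induction that $V_s+\gamma_s$ is the surplus of a zero-utility junction for some $\gamma_s\in\Gamma$. At exits take $\gamma_s=0$. At any other node, choose $\gamma_s\in Z$ so that $\gamma_s+b_a-\gamma_{\mathrm{head}(a)}\in Z$ for every outgoing link. Replace each link by a zero-utility link followed by the one-exit junction that adds this amount. The new value at $s$ is $V_s+\gamma_s$. ∎

### Proof of Proposition 7

Let $\Sigma=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<\pi/(2K)\}$. For $0<\kappa\le K$, the map $\zeta\mapsto e^{\kappa\zeta}$ sends $\Sigma$ biholomorphically onto a convex sector. Hence $L_\kappa(p;\cdot)$ maps $\Sigma^m$ holomorphically into $\Sigma$, and the same is clear for $\kappa=0$. Every junction surplus thus extends to a holomorphic map $\Sigma^n\to\Sigma$.

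The strip is conformally a disk, and along a convergent sequence of junctions the values at zero converge in $\Sigma$. Montel's theorem and the maximum principle give a subsequence converging to a holomorphic map $\Sigma^n\to\Sigma$. This map extends the limit.

For the last claim, take a binary surplus whose log-odds at $t=Q_1-Q_2$ are $\kappa_-t$ for $t\le0$ and $\kappa_+t$ for $t\ge0$. By Lemma 4(b), it has the same indices as $\{\Lambda_{\kappa_-},\Lambda_{\kappa_+}\}$. It lies in its own range but is not analytic. ∎

### Proof of Theorem 9

Additive constants can be absorbed into link utilities. We may thus take $H(Q_1,Q_2)=Q_2+h(Q_1-Q_2)$, where $h(t)=\int_{-\infty}^tF\ge\max\{t,0\}$. Write $\sigma=\sigma_k$. Since $I$ is symmetric and nondecreasing on $[0,\frac12]$, and $I(p)/p$ is nonincreasing,

$$I(p)\le\sigma^{-1}\big(1/k+2p(1-p)\big)\qquad\forall\,p\in[0,1]. \tag{13}$$

*Step 1: lower bound.* In a junction of depth at most $k$, set $Q=(t,0,\dots,0)$. Let $\beta_s=dV_s/dt\in[0,1]$, a Lipschitz function of $t$. At a choice node with successors $1,2$ and probabilities $p,1-p$, we have $\beta_s=p\beta_1+(1-p)\beta_2$. Therefore, for almost every $t$,

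$$\beta_s'\le p\beta_1'+(1-p)\beta_2'+I(p)(\beta_1-\beta_2)^2,$$

$$\beta_s(1-\beta_s)=p\beta_1(1-\beta_1)+(1-p)\beta_2(1-\beta_2)+p(1-p)(\beta_1-\beta_2)^2.$$

Let $k_s$ be the depth measured from $s$. Backward induction with (13) gives

$$\beta_s'\le\sigma^{-1}\big(2\beta_s(1-\beta_s)+k_s/k\big).$$

At the entry this is at most $3/(2\sigma)$, so $V(t)+V(-t)-2V(0)\le3t^2/(2\sigma)$. For $\max\{t,0\}$ the same second difference is $|t|$. At $t=\sigma/3\le R$ the two differ by at least $\sigma/6$. The uniform error is therefore at least $\sigma/24$, which proves both lower bounds.

*Step 2: a chain of ramps.* Put $t_k=F^{-1}(1/k)\le0$, and define a junction of depth $k$ by

$$U_0=Q_2,\qquad U_{j+1}=H(Q_1+t_k,U_j),\qquad0\le j<k.$$

This is the classical recursion for optimal stopping of independent offers (see Kennedy & Kertz, 1991). We have

$$h(t_k)=\int_0^{1/k}\frac{p}{I(p)}\,dp\le\frac\sigma k.$$

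By induction, $U_j\le\max\{Q_1,Q_2\}+jh(t_k)$. Hence $U_k\le\max\{Q_1,Q_2\}+\sigma$.

The $U_j$ are nondecreasing, so $U_k\ge Q_2$. Let $D_j=Q_1-U_j$. On $[t_k,0]$ the density is at least $f(t_k)=1/(k\sigma)$, so $D_1\le-t_k\le k\sigma/2$. If $D_k>0$, then $D_1,\dots,D_k$ lie in $(0,-t_k]$, and for $1\le j<k$,

$$D_j-D_{j+1}=h(t_k+D_j)\ge D_j^2/(2k\sigma).$$

Thus $1/D_{j+1}\ge1/D_j+1/(2k\sigma)$, which gives $D_k\le2\sigma$. The chain is within $2\sigma$ of the maximum on all of $\mathbb R^2$. This proves (i).

*Step 3: the critical logit.* Under the hypotheses of (ii), $\kappa:=\kappa_-=4f(0)$. Implied constants now depend only on $n,R,\kappa$. Since $f\le f(0)$,

$$H(Q)-H(0)\le\tfrac12(Q_1+Q_2)+\tfrac\kappa8(Q_1-Q_2)^2.$$

Combining this with $\log\cosh t\ge t^2/2-t^4/12$ and with (2) gives

$$0\le H(Q)-H(0)-\Lambda_\kappa(Q)\le\kappa^3(Q_1-Q_2)^4/192. \tag{14}$$

Use the ladder of Lemma 15 with $Q^\circ=0$, steps $\pm1/N$ and horizon $J=N^2\lceil\log_2N\rceil$. Start it at any $\xi\in\{0,1/N,\dots,1\}$, and give timed-out nodes the utility $-2R$. Let $Q\in[-R,R]^2$, and take $Y,W$ from (10).

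Absorbed nodes have value $W$, and timed-out nodes have value at most $W$. Since $W$ has bounded derivative, the upper bound in (14) gives $V_{\rm entry}\le W(\xi)+O(JN^{-4})$.

By the lower bound in (14), $e^{\kappa V_{\rm entry}}$ is at least the expected terminal value of $e^{\kappa V}$ under the simple symmetric walk. From any start, its mean absorption time is at most $N^2/4$. By Markov's inequality, it survives each block of $N^2$ steps with probability at most $1/4$, and times out with probability at most $N^{-2}$. As $Y$ is a martingale along this walk,

$$e^{\kappa V_{\rm entry}}\ge Y(\xi)-e^{\kappa R}N^{-2}.$$

For large $N$, the ladder is thus within $O(N^{-2}\log N)$ of $L_\kappa((1-\xi,\xi);Q)$.

By (8), mixing the logits with weights $i/N$ and $(i+1)/N$ through one more ladder gives every weight that is a multiple of $N^{-2}$. Nest $n-1$ such binary logits. This yields a set $P_N\subset\Delta_n$ that is $O(N^{-2})$-dense and has at most $(N^2+1)^{n-1}$ points. For each $p\in P_N$, we obtain $L_\kappa(p;\cdot)$ on $[-R,R]^n$ with error $O(N^{-2}\log N)$ and depth at most $2(n-1)J$. The errors add because all exact intermediate values lie in $[-R,R]$.

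*Step 4: assembly.* For $G\in\mathcal M_n(\kappa)$, let $\gamma_p=\min_{[-R,R]^n}(G-L_\kappa(p;\cdot))$. Each supporting logsum in (4) has the form $\text{const}+L_\kappa(p';\cdot)$ for some $p'\in\Delta_n$. On the box, $L_\kappa$ is Lipschitz in its weights. Hence

$$\max_{p\in P_N}\{\gamma_p+L_\kappa(p;\cdot)\}$$

is within $O(N^{-2})$ of $G$ there.

Choose the largest $N$ with $2(n-1)J\le2/(\kappa\sigma)$. Since $\sigma\ge4/(\kappa k)$, the logits use depth at most $k/2$. Also $N^2\log N\asymp1/\sigma$.

Compute the maximum by a binary tree with $B=\lceil\log_2|P_N|\rceil=O(\log(1/\sigma))$ levels. Use a chain from Step 2 of length $k'=\lfloor k/(2B)\rfloor$ for each comparison; here $k'\ge2$ for large $k$. Monotonicity of $I$ gives $\sigma_{k'}\le(k/k')\sigma$. The total depth is at most $k$, and the error is at most

$$O(N^{-2}\log N)+2B\sigma_{k'}=O\big(\sigma\log^2(1/\sigma)\big).$$

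The number of nodes is $O(|P_N|(NJ+k))$, which is polynomial in $k$. ∎

### Proof of Theorem 11

We use the following result of Yao & Zhang (2026, Propositions 2 and 3 of the arXiv version). Suppose a PUMCM has strict stage negativity and *reachability*, meaning that some policy with finite perturbation reaches the destination almost surely. Then its Bellman equation has a unique solution. Moreover, $q^\top V$ is convex and $C^1$ in the link utilities, and its gradient is the link flow.

*Step 1: uniqueness.* This is their automatic properness argument, which does not need differentiability. Let $V$ solve (6) for $c\in O$. Choose supporting vectors from (4), and let $P$ be the resulting substochastic transition matrix. Convexity and strict stage negativity give $V\le-\eta\mathbf 1+PV$ for some $\eta>0$. Iterating shows that $\sum_iP^i\mathbf 1$ is finite, so $P^i\to0$. Any other solution satisfies $V'-V\ge P(V'-V)$, hence $V'\ge V$. By symmetry, $V'=V$.

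*Step 2: stage negativity.* By Theorem 5, choose junction surpluses $G_s^j\to G_s$, using a connector when the out-degree is one. Discard non-exit nodes that cannot be reached from an entry. For large $j$, we have $G_s^j((u_a(c^0))_a)<0$ for all $s$.

For a junction node $w$, let $V_w^0$ be its value when the exit values are $u_a(c^0)$. Let $r_w$ be one plus the largest number of links on a path from $w$ to an exit. Put $\phi(w)=V_w^0+\eta r_w$ with $\eta>0$, except that $\phi=0$ at entries and at the destination. Add $\phi(w')-\phi(w)$ to the utility of every link $w\to w'$. This leaves policies and entry values unchanged.

At $c^0$, the stage surplus is now at most $-\eta$ away from entries. At an entry $w$, it is at most $G_s^j((u_a(c^0))_a)+\eta r_w$, which is negative for small $\eta$. By monotonicity, strict stage negativity holds throughout $O$.

*Step 3: values.* Fix $c\in O$. Write (6) as $V=TV$. After internal nodes are eliminated, the recoded equation is $V=T_jV$, and $T_j\to T$ locally uniformly.

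Let $\Pi$ be the coordinatewise projection onto the maximum-norm ball of radius one around the solution $V(c)$. By Brouwer's theorem, $\Pi T_j$ has a fixed point $V_j$. The nonexpansive map $T$ sends this ball into itself, so every limit point of $(V_j)$ is fixed by $T$. Step 1 gives $V_j\to V(c)$, and hence $T_jV_j\to V(c)$. For large $j$ the projection is inactive, so $V_j=T_jV_j$.

The greedy policy at this solution has finite perturbation by the Fenchel equality. By the argument of Step 1, it reaches the destination almost surely. Reachability does not depend on $c$, so (i) holds after finitely many $j$ are dropped. The convex functions $\Phi_j$ now converge pointwise to $\Phi$ on $O$, which gives (ii).

*Step 4: equilibria.* Define

$$\Theta_j(c)=\langle z(c),c-c^*\rangle+\Phi_j(c)-\Phi_j(c^*).$$

By (7) and strict monotonicity, its limit is positive on $\Omega\setminus\{c^*\}$. Fix $\rho>0$. For large $j$, $\Theta_j>0$ on the compact set $\Omega\cap\{\|c-c^*\|=\rho\}$.

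A variational inequality with a continuous operator on a nonempty compact convex set has a solution (Hartman & Stampacchia, 1966). Let $c_j^*$ solve the one for $z+\nabla\Phi_j$ on $\Omega\cap\{\|c-c^*\|\le\rho\}$. Testing it at $c^*$ and using convexity gives $\Theta_j(c_j^*)\le0$. So $\|c_j^*-c^*\|<\rho$, and $c_j^*$ solves the inequality on all of $\Omega$. It is the only solution because $z+\nabla\Phi_j$ is strictly monotone. As $\rho$ is arbitrary, (iii) follows after again dropping finitely many $j$. ∎

### Proof of Proposition 12

Logit satisfies (2) with equality at $\kappa=1/\mu$, and its binary version has $I(p)=p(1-p)/\mu$.

For entmax, $p_a=[(\alpha-1)(Q_a-\tau)/\mu]_+^{1/(\alpha-1)}$, where $\tau$ normalizes the probabilities. The perturbation is strongly convex on the simplex, so this map is Lipschitz. Off the null set where some $Q_a=\tau$, differentiation gives

$$\mu\,v^\top\nabla^2H\,v=\sum_ap_a^{2-\alpha}(v_a-\lambda)^2.$$

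Here sums run over the support, and $\lambda$ is the mean of $v$ with weights $p_a^{2-\alpha}$.

Put $w_a=p_a(v_a-p^\top v)$ and $S=\operatorname{Var}_p(v)$. Then $\sum w_a=0$ and $S=\sum w_a^2/p_a=\sum w_a(v_a-\lambda)$. Consequently $\sum w_a^2\le\frac12(\sum|w_a|)^2\le S/2$. Hölder's inequality gives

$$\sum_aw_a^2p_a^{\alpha-2}\le\Big(\sum_aw_a^2\Big)^{\alpha-1}S^{2-\alpha}\le2^{1-\alpha}S.$$

By Cauchy–Schwarz, $S^2\le2^{1-\alpha}S\cdot\mu\,v^\top\nabla^2H\,v$. Hence $\kappa_-\ge2^{\alpha-1}/\mu$ by Lemma 4(b). The Hessian bound is an equality where two actions have probability $\frac12$ and the others are strictly inactive. Since $H$ is smooth near such a point, the constant is exact. Lemma 4(c) gives $\kappa_+=\infty$.

In the binary case,

$$I(p)=\frac1{\mu\big(p^{\alpha-2}+(1-p)^{\alpha-2}\big)}.$$

This is a multiple of the harmonic mean of two positive concave functions, so it is concave. Also $4I(\frac12)=\kappa_-$ and $\sigma_k\asymp\mu k^{1-\alpha}$.

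For probit, rescale to $\nu=1$. A standard planar Gaussian lies in the square $[-|t|,|t|]^2$ at least as often as in the inscribed disk. So $(2F(t)-1)^2\ge1-e^{-t^2/2}$, that is, $f\ge4f(0)F(1-F)$, with equality at zero. Thus $\kappa_-=4f(0)=\sqrt{8/\pi}$. Mills' ratio gives $\sigma_k\sim(2\log k)^{-1/2}$, so $\kappa_+=\infty$. ∎

### Proof of Corollary 13

For (i), sum (2) around the cycle, using Theorem 5(i).

For (ii), choose $\eta>0$ such that the weights $w_{ij}+\eta$, $i\ne j$, have no positive cycle. Longest-path potentials then satisfy $\gamma_j\ge\gamma_i+w_{ij}+\eta$ for $i\ne j$.

By Theorem 5, take junction surpluses $M_r\to\max$, with one argument per observation, and $A_r\to L_\kappa(\mathbf 1/n;\cdot)$. Let $\mathcal B$ be a small closed ball around $\mathbf p=(p^i)_i$ in the relative interior of the product of simplices. For $\rho\in\mathcal B$, define the junction surplus

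$$G_{r,\rho}(Q)=M_r\Big(\big(\gamma_i+A_r(Q-Q^i+\kappa^{-1}\log(n\rho^i))\big)_i\Big).$$

Its $i$th argument converges to $\gamma_i+L_\kappa(\rho^i;Q-Q^i)$. If $\mathcal B$ is small and $r$ is large, then at $Q^j$ the arguments are bounded and the $j$th exceeds all others by at least $\eta/2$.

Gradient convergence now shows that the continuous maps $\Psi_r(\rho)=(\nabla G_{r,\rho}(Q^j))_j$ tend to the identity uniformly on $\mathcal B$. For large $r$, the map $\rho\mapsto\mathbf p+\rho-\Psi_r(\rho)$ sends $\mathcal B$ into itself. At a Brouwer fixed point, $\Psi_r(\rho)=\mathbf p$. ∎
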